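\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathrm d_{\mathrm{TV}}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\dd}{\,\mathrm d}

\title{SQ Lower Bounds for Bounded Covariance GMMs\\ Below Separation $\sqrt{\log k}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mixtures of $k$ Gaussians on $\R^d$ with unknown covariances
$\Sigma_j\preceq I$ and means at pairwise distance at least $\Delta$. The Statistical
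Query (SQ) complexity of telling such a mixture from a standard Gaussian is known to be
$d^{\Omega(k)}$ for $\Delta\approx k^{-1/2}$, and Diakonikolas, Kane, Pittas and Zarifis
showed that it is $d^{\Omega(1/\eps)}$ for $\Delta=k^\eps$. We treat the range
$k^{-1/2}\le\Delta\ll\sqrt{\log k}$ that lies between these results. Let
$L=\log k/\log(2+\Delta^{-2}\log k)$. For a shared covariance, we show that the complexity
is $d^{\Theta(L^2/\Delta^2)}$. At constant separation the exponent is
$(\log k/\log\log k)^2$, the square of the previous bound. For nearly uniform weights,
distinct covariances and $\Delta\ge1$, we prove a lower bound of
$d^{\Omega(L^{3/2}/\Delta)}$. Thus SQ complexity $d^{O(\log k)}$ is unattainable at every
separation $o(\sqrt{\log k})$, even for balanced mixtures whose components barely overlap.
\end{abstract}

\section{Introduction}

This paper is about the cost of learning a Gaussian mixture model (GMM)
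$P=\sum_{j=1}^k w_j\cN(\mu_j,\Sigma_j)$ on $\R^d$. The density of $P$ can be estimated
from $\mathrm{poly}(d,k)$ samples. Efficient algorithms appear to need $d^{t}$ samples,
where the exponent $t$ depends on the geometry of the components. We call $P$
\emph{$\Delta$-separated} if $\Sigma_j\preceq I$ for all $j$ and
$\|\mu_i-\mu_j\|\ge\Delta$ for all $i\ne j$, and we ask how $t$ depends on $\Delta$.

Two constructions give lower bounds for Statistical Query (SQ) algorithms. The ``parallel
pancakes'' of \cite{DKS17} have $\Delta=\Theta(k^{-1/2})$ and force $t=\Omega(k)$.
Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ23} replaced the hidden direction of that
construction by a hidden subspace and obtained $t=\Omega(1/\eps)$ for $\Delta=k^\eps$, with
nearly uniform weights. Their bound complements the algorithms of \cite{HL18,KSS18}, which
use $d^{O(\log k)}$ samples once $\Delta\gg\sqrt{\log k}$. For identity covariances,
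polynomial time is possible at almost this separation \cite{LL22}.

The study in \cite{DKPZ23} stops at $\sqrt{\log k}$, because spherical mixtures with
smaller separation are statistically hard to cluster \cite{RV17}. This obstruction does
not apply to testing or density estimation. It also does not apply to thin components,
which can be nearly disjoint at any $\Delta>0$. Yet for
$k^{-1/2}\le\Delta\ll\sqrt{\log k}$, the best exponent we know of in the literature is
\[
\Omega\big(\max\{\Delta^{-2},\ \log k/\log\log k\}\big).
\]
The first term comes from using fewer pancakes. The second is the largest $1/\eps$ allowed
in \cite[Theorem 3.1]{DKPZ23}. This leads to the following question.
\begin{center}
\emph{How far can the lower bound of \cite{DKPZ23} be raised\\
when the separation drops below $\sqrt{\log k}$?}
\end{center}

One limit is already known. With a shared covariance \emph{and} nearly uniform weights, a
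mixture can match only $O(\log k)$ Gaussian moments \cite{BS23}. This fact underlies the
algorithm of \cite{ABBKS24}, and \cite{DKKLP25} showed it to be tight using collinear means
with separation $\widetilde O(1/k)$. We show that dropping either assumption lets the
exponent exceed $\log k$, even when the means stay far apart.

\subsection{Our Results}

\paragraph{SQ Model Basics}
An SQ algorithm accesses $P$ by submitting functions $q:\R^d\to[0,1]$. The oracle
$\VSTAT(n)$ of \cite{FGRVX17} returns $\mathbf E_P[q]$ up to an error of
$\max\{1/n,\sqrt{\mathbf{Var}_P[q]/n}\}$, so $n$ plays the role of the sample size. We
write
\begin{equation}\label{eq:L}
Q=\frac{\log k}{\Delta^2},\qquad L=\frac{\log k}{\log(2+Q)} .
\end{equation}
Throughout, $d$ is at least a fixed polynomial in $k$.

\paragraph{Main Result}
For a shared covariance we determine the exponent up to a constant factor.

\begin{theorem}[Main Result, Informal]\label{thm:one}
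Let $k^{-1/2}\le\Delta\ll\sqrt{\log k}$. Consider distinguishing $\cN(0,I_d)$ from a
$\Delta$-separated GMM that has at most $k$ components, has a shared covariance, and is far
from $\cN(0,I_d)$ in total variation. Every SQ algorithm needs $2^{d^{\Omega(1)}}$ queries
or a query to $\VSTAT(d^{\Omega(L^2/\Delta^2)})$. Conversely, $d^{O(L^2/\Delta^2)}$
queries to $\VSTAT(d^{O(L^2/\Delta^2)})$ suffice.
\end{theorem}

At $\Delta=k^{-1/2}$ the exponent is $\Theta(k)$, as in \cite{DKS17}. At $\Delta=1$ it is
$\Theta((\log k/\log\log k)^2)$, and at the top of the range it is $\Theta(\log k)$. The
formal statement is Theorem~\ref{thm:main}.

\paragraph{Beyond $\log k$ with Nearly Uniform Weights}
The instances above need very small weights. Our second result keeps the conditions that
define the class studied in \cite{DKPZ23}: nearly uniform weights, bounded covariances and
separated means.

\begin{theorem}[Nearly Uniform Weights, Informal]\label{thm:two}
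Let $1\le\Delta\ll\sqrt{\log k}$. To distinguish $\cN(0,I_d)$ from a $\Delta$-separated
$k$-GMM with weights in $[0.99/k,1.01/k]$, every SQ algorithm needs $2^{d^{\Omega(1)}}$
queries or a query to $\VSTAT(d^{\Omega(L^{3/2}/\Delta)})$.
\end{theorem}

This exponent equals $\log k\cdot\sqrt Q/\log^{3/2}(2+Q)$, which is $\omega(\log k)$
whenever $\Delta=o(\sqrt{\log k})$. So the separation required by the known
$d^{O(\log k)}$-sample algorithms is necessary for a computational reason too. The hard
instances are spherical mixtures in a hidden subspace. Among instances of that form, we
show that the exponent is optimal up to a factor $O((\log\log k)^{3/2})$; see
Theorem~\ref{thm:balanced}.

In both lower bounds, $\dtv(P,\cN(0,I_d))\ge0.99$, and a sample determines its component
with probability $0.99$. Both therefore extend to density estimation with error $1/4$:
given a hypothesis $H$, query a set that attains $\dtv(H,\cN(0,I_d))$. Our upper bounds are
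for the testing problem, which is the problem in the main theorem of \cite{DKPZ23}. We do
not give matching learning algorithms, and we do not determine the exponent for completely
general covariances.

\subsection{Overview of Techniques}

As in \cite{DKS17,DKPZ23}, a lower bound of $d^{\Omega(t)}$ follows from a separated
mixture on some $\R^m$ that matches $t$ moments of the standard Gaussian. The construction
in \cite{DKPZ23} draws Gaussian points and corrects their weights by duality. We keep the
correction step, but the points have to be chosen differently, since a sample of $k$
Gaussian points cannot reproduce moments of order much above $\log k$.

For Theorem~\ref{thm:one} we use a lattice. By Poisson summation, a lattice Gaussian nearly
matches $t$ moments if the dual lattice has no nonzero vector shorter than about $\sqrt t$.
This is the smoothing phenomenon of \cite{Ban93}, used with integer lattices for hardness
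in \cite{BRST21,DK22}. A good lattice in $\R^m$ achieves it with minimum distance about
$m/\sqrt t$. (The same scale appears in the statistical theory of spherical mixtures
\cite{QGRDZ22}.) After the correction we keep only $\binom{m+t}{m}$ points, which leads to
$m\approx L$ and $t\approx L^2/\Delta^2$. The upper bound shows that both constraints are
forced. If the covariance differs from $I$ in many directions, a low-degree polynomial in
those directions vanishes on all the means. Otherwise, a polynomial detects the empty space
between the means, in the spirit of covering bounds for designs \cite{Yud95}.

For Theorem~\ref{thm:two}, the Gaussian tails must come from wide components rather than
light ones. The expectation of a polynomial under $\cN(y,(1-b)I)$ solves the backward heat
equation in $(y,b)$. A variant of the heat-ball mean value formula \cite{Ful66,Wat73} then
writes the standard Gaussian as an exact mixture over a \emph{compact convex} set of
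parameters, with density bounded below. We discretize this mixture by random sampling. It
is known that Christoffel functions control positive cubature on independent random nodes;
see, e.g., \cite{MN18,NSU26}. At the density we need, however, independent nodes have
close pairs. We therefore draw each node conditioned on being far from the earlier ones,
and show that the resulting bias can be corrected by changing each weight by at most $1\%$.

\section{Preliminaries}

\paragraph{Basic Notation}
Logarithms are natural. We fix a sufficiently small constant $c>0$ and a sufficiently large
constant $C$, and always assume $k\ge C$ and $d\ge k^C$. Implied constants are absolute.
When $\Delta\le c\sqrt{\log k}$, both $Q$ and $L/\Delta^2=Q/\log(2+Q)$ exceed any constant
we need. We write $\gamma_m=\cN(0,I_m)$, $\phi_m$ for its density, and
$\rho(f)=\int f\dd\rho$. For a polynomial $p$, the norm $\|p\|_q$ is taken in
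$L^q(\gamma_m)$. Hypercontractivity gives $\|p\|_q\le(q-1)^{\deg(p)/2}\|p\|_2$ for
$q\ge2$. A ball of radius $r$ in $\R^m$ has volume at most $(2\pi er^2/m)^{m/2}$, and at
least $e^{-O(m)}$ times this.

A GMM is \emph{balanced} if it has exactly $k$ components, all with weights in
$[0.99/k,1.01/k]$. It is \emph{clusterable} if some function of a sample recovers its
component with probability at least $0.99$.

\paragraph{Background on the SQ Model}
A family of distributions on $\R^d$ is \emph{$t$-hard} if every SQ algorithm that
distinguishes its members from $\gamma_d$ makes $2^{d^{\Omega(1)}}$ queries or a query to
$\VSTAT(d^{\Omega(t)})$. It is \emph{$t$-easy} if $d^{O(t)}$ queries to $\VSTAT(d^{O(t)})$
suffice. For a distribution $A$ on $\R^m$ and $V\in\R^{m\times d}$ with orthonormal rows,
$P_{A,V}$ is the law of $V^\top X+(I-V^\top V)Z$, where $X\sim A$ and $Z\sim\gamma_d$ are
independent. The next two lemmas are routine and are proved in Appendix~\ref{app}.

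\begin{lemma}\label{lem:lift}
Let $1\le m\le t\le k$ and $\Delta\ge k^{-1/2}$. Let $A_0=\sum_jw_j\cN(y_j,(1-b_j)I_m)$
have at most $k$ components, with $b_j\in[0,1]$. Suppose that
\begin{enumerate}
\item[(i)] $A_0(p)=\gamma_m(p)$ for every polynomial $p$ of degree at most $t$;
\item[(ii)] $\|y_j\|^2=O(t)$, and $\|y_i-y_j\|\ge2\Delta$ for $i\neq j$;
\item[(iii)] the components with $b_j=1$ have total weight at least $0.999$.
\end{enumerate}
Put $\delta=k^{-10}$ and $A=\sum_jw_j\cN(\sqrt{1-\delta}\,y_j,(1-(1-\delta)b_j)I_m)$. Then
the mixtures $P_{A,V}$ form a $t$-hard family. Each is $\Delta$-separated, clusterable, and
at total variation distance at least $0.99$ from $\gamma_d$.
\end{lemma}

For a symmetric matrix $S$, let
$\mathcal H_S=\exp(\frac12\sum_{i,l}S_{il}\partial_i\partial_l)$, acting on polynomials.
The expectation of $p$ under $\cN(\mu,\Sigma)$ is $(\mathcal H_\Sigma p)(\mu)$, and
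$\mathcal H_S\mathcal H_{S'}=\mathcal H_{S+S'}$. Fix $T\le\sqrt d$. A polynomial of degree
at most $T$ in at most $d$ variables is \emph{tame} if its coefficients are bounded by
$d^{O(T)}$, or equivalently if $\|p\|_2\le d^{O(T)}$. Linear substitutions and operators
$\mathcal H_S$ with entries $d^{O(1)}$ preserve tameness. A \emph{degree-$T$ witness} for
$P$ is a tame $p$ with $|P(p)-\gamma_d(p)|\ge d^{-O(1)}$.

\begin{lemma}\label{lem:test}
Let $\mathcal P$ be a family of GMMs with covariances $\preceq I$. Suppose that every
mixture obtained from a member of $\mathcal P$ by deleting components of total weight at
most $1/d$, and renormalizing, has a degree-$T$ witness. Then $\mathcal P$ is $T$-easy.
\end{lemma}

\paragraph{Correcting the Weights}
We use the following form of the duality step in \cite{DKPZ23}.

\begin{lemma}\label{lem:dual}
Let $\rho$ be a finitely supported positive measure, and let $\pi$ be a measure with finite
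moments. Suppose $|\pi(p)-\rho(p)|\le0.01\rho(|p|)$ whenever $\deg p\le t$. Then there is a
function $r$ with values in $[0.99,1.01]$ such that $\rho(rp)=\pi(p)$ whenever
$\deg p\le t$.
\end{lemma}
\begin{proof}
The map $p\mapsto\pi(p)-\rho(p)$ is a well-defined functional of norm at most $0.01$ on a
subspace of $L^1(\rho)$. By Hahn--Banach it is represented by a function $r-1$ bounded by
$0.01$.
\end{proof}

\section{Main Result: Proof of Theorem~\ref{thm:one}}

\begin{theorem}[Shared Covariance]\label{thm:main}
Let $k^{-1/2}\le\Delta\le c\sqrt{\log k}$. Let $\mathcal P$ be the family of
$\Delta$-separated GMMs $P$ on $\R^d$ with at most $k$ components, a shared covariance, and
$\dtv(P,\gamma_d)\ge1/2$.
\begin{enumerate}
\item[(a)] $\mathcal P$ contains an $(L^2/\Delta^2)$-hard family of clusterable mixtures
with $\dtv(P,\gamma_d)\ge0.99$.
\item[(b)] $\mathcal P$ is $(L^2/\Delta^2)$-easy.
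\end{enumerate}
\end{theorem}

Part (a) rests on the following construction.

\begin{proposition}\label{prop:lattice}
There is a constant $c_0\in(0,1/2]$ with the following property. For all integers
$1\le m\le t$, some distribution on $\R^m$ matches the first $t$ moments of $\gamma_m$ and
is supported on at most $\binom{m+t}{m}$ points, which have norm $O(\sqrt t)$ and pairwise
distances at least $2c_0m/\sqrt t$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $m=\max\{1,\lfloor L/3\rfloor\}\ge L/6$ and $t=\lfloor c_0^2m^2/\Delta^2\rfloor$.
Since $L/\Delta^2$ is large, $t\ge m$ and $t=\Omega(L^2/\Delta^2)$. The points of
Proposition~\ref{prop:lattice} are at least $2\Delta$ apart. If $m=1$, there are at most
$t+1\le k/4+1\le k$ of them. Otherwise $m\le L/3\le\log k$, so $t/m\le Q$ and
\[
\binom{m+t}{m}\le(e(1+Q))^m\le(2+Q)^{L}=k .
\]
In particular $t\le k$. Apply Lemma~\ref{lem:lift} with all $b_j=1$.
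\end{proof}

\subsection{Moment Matching: Proof of Proposition~\ref{prop:lattice}}

\begin{fact}[Conway--Thompson; see {\cite[Chapter II, Theorem 9.5]{MH73}}]
For every $m$ there is a self-dual lattice in $\R^m$ with minimum distance
$\Omega(\sqrt m)$.
\end{fact}

Let $C_1$ be a large constant. Rescale this lattice to a lattice $\Lambda$ for which
$2\pi\Lambda^*$ has minimum distance $\lambda=C_1\sqrt t$. Then $\Lambda$ has minimum
distance at least $2c_0m/\sqrt t$ for a constant $c_0\in(0,1/2]$. Let $\rho$ give mass
$\det(\Lambda)\phi_m(x)$ to each $x\in\Lambda$.

\begin{claim}\label{cl:poisson}
If $\deg p\le8t$, then $|\rho(p)-\gamma_m(p)|\le e^{-20t}\|p\|_2$.
\end{claim}
\begin{proof}
Poisson summation gives
$\rho(p)=\sum_{\xi\in2\pi\Lambda^*}\gamma_m(p\,e^{i\langle\xi,\cdot\rangle})$, and the term
$\xi=0$ is $\gamma_m(p)$. The projection of $e^{i\langle\xi,\cdot\rangle}$ onto polynomials
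of degree at most $8t$ has squared norm
\[
e^{-\|\xi\|^2}\sum_{n\le8t}\frac{\|\xi\|^{2n}}{n!}\le2^{8t}e^{-\|\xi\|^2/2}.
\]
By comparing volumes, for $n\geq 1$ at most $(2n+3)^m\le5^{nt}$ vectors $\xi$ have norm in
$[n\lambda,(n+1)\lambda)$. By Cauchy--Schwarz, the nonzero $\xi$ contribute at most
$2^{4t}\|p\|_2\sum_{n\ge1}5^{nt}e^{-n^2C_1^2t/4}\le e^{-20t}\|p\|_2$.
\end{proof}

In particular $|\rho(p)|\le2\|p\|_2$ for $\deg p\le8t$. Let $\rho'$ be the restriction of
$\rho$ to the ball of radius $C_2\sqrt t$. The polynomial $\|x\|^{2t}$ has $L^2$ norm at
most $(5t)^t$, so the mass removed is at most $2(5/C_2^2)^t$. For $\deg p\le4t$ we have
$\rho(p^2)\le2\|p\|_4^2\le2\cdot3^{4t}\|p\|_2^2$. For a large constant $C_2$,
Cauchy--Schwarz and Claim~\ref{cl:poisson} now give
\begin{equation}\label{eq:trunc}
|\rho'(p)-\gamma_m(p)|\le2e^{-20t}\|p\|_2\qquad(\deg p\le4t).
\end{equation}

We finish with the fourth moment argument of \cite{DKPZ23}. Let $\deg p\le t$ and
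$\|p\|_2=1$. Hypercontractivity gives $\|p^2\|_2\le3^t$ and $\|p^4\|_2\le49^t$. By
\eqref{eq:trunc}, $\rho'(p^2)\ge1/2$ and $\rho'(p^4)\le2\cdot9^t$. H\"older's inequality
yields
\[
\rho'(|p|)\ge\frac{\rho'(p^2)^{3/2}}{\rho'(p^4)^{1/2}}\ge\frac{3^{-t}}4
\ge100\,|\rho'(p)-\gamma_m(p)| .
\]
Lemma~\ref{lem:dual} gives positive weights on the support of $\rho'$ that match $t$
moments exactly. The polynomials of degree at most $t$ form a space of dimension
$\binom{m+t}{m}$. By Carath\'eodory's theorem for cones, that many of the points suffice.
\qed

\subsection{The Matching Upper Bound: Proof of Theorem~\ref{thm:main}(b)}

We need univariate polynomials that are concentrated near the origin.

\begin{claim}\label{cl:tent}
For every integer $s\ge1$ there is a two-dimensional space of univariate polynomials $g$ of
degree at most $10s$ on which $\|yg(y)\|_2^2\le O(1/s)\|g\|_2^2$.
\end{claim}
\begin{proof}
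Let $h_n$ be the orthonormal Hermite polynomials, so that
$yh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}$. For $n_0\in\{2s,4s\}$ put
$a_n=\max\{0,s-|n-n_0|\}$ and $g=\sum_n(-1)^na_nh_{2n}$. Then $\|g\|_2^2=\Omega(s^3)$ and
\[
yg=\sum_n(-1)^n\big(a_n\sqrt{2n+1}-a_{n+1}\sqrt{2n+2}\big)h_{2n+1}.
\]
Only $s\le n\le5s$ contribute, and each coefficient is $O(\sqrt s)$. Hence
$\|yg\|_2^2=O(s^2)$. The two choices of $n_0$ give orthogonal polynomials, so the bound
extends to their span.
\end{proof}

By Lemma~\ref{lem:test}, it suffices to find a witness of degree $O(L^2/\Delta^2)$ for
$P=\nu*\cN(0,\Sigma)$, where $\Sigma\preceq I$, the distribution $\nu$ has at most $k$
atoms at pairwise distance at least $\Delta$, and $\dtv(P,\gamma_d)\ge1/4$. Put
$G=\cN(0,I-\Sigma)$. For every polynomial $p$,
\[
P(\mathcal H_{-\Sigma}p)=\nu(p),\qquad\gamma_d(\mathcal H_{-\Sigma}p)=G(p).
\]
So we need a tame $p$ with $|\nu(p)-G(p)|\ge d^{-O(1)}$.

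Rotate so that $I-\Sigma$ is diagonal, with entries
$1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. Let $m$ be the number of $\lambda_i$ that are at
least $d^{-3}$, and put $y_i=x_i/\sqrt{\lambda_i}$ for $i\le m$. Set $m_0=\lceil2L\rceil$
and $s=\lceil C_3L/\Delta^2\rceil$ for a large constant $C_3$. Then $s\ge\sqrt{2+Q}$. Also
$L\ge1/2$, so $m_0s=O(L^2/\Delta^2)$.

\medskip\noindent\textbf{Case $m=0$.}
Here $G(\|x\|^2)\le d^{-2}$. Moreover
$1/4\le\dtv(P,\gamma_d)\le O(\|I-\Sigma\|_{\mathrm F})+\nu(\|x\|)$, so
$\nu(\|x\|^2)=\Omega(1)$. Take $p=\|x\|^2$.

\medskip\noindent\textbf{Case $m\ge m_0$.}
The polynomials in $y_1,\dots,y_{m_0}$ of degree at most $s$ in each variable form a space
of dimension $(s+1)^{m_0}>(2+Q)^L=k$. Some $f$ in this space vanishes on all atoms of $\nu$
and has $G(f^2)=1$. Then $p=f^2$ is tame and $G(p)-\nu(p)=1$.

\medskip\noindent\textbf{Case $1\le m<m_0$.}
At most one atom of $\nu$ has norm less than $\Delta/2$. Let $f=\prod_{i\le m}g_i(y_i)$,
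where the $g_i$ are unit vectors in the space of Claim~\ref{cl:tent}. That space is
two-dimensional, so we can choose $g_1$ to make $f$ vanish at this atom. Then $G(f^2)=1$.
Since $m\le2L$ and $\Delta^2\ge1/k$,
\[
G(f^2\|x\|^2)\le O(m/s)+d^{-2}\le\Delta^2/8 .
\]
The tame polynomial $p=f^2\cdot(\Delta^2/4-\|x\|^2)$ is nonpositive on every atom of $\nu$,
while $G(p)\ge\Delta^2/8\ge1/(8k)$.

\medskip
In each case $\deg p=O(m_0s)$, which completes the proof. \qed

\section{Nearly Uniform Weights: Proof of Theorem~\ref{thm:two}}

\begin{theorem}[Balanced Mixtures]\label{thm:balanced}
Let $1\le\Delta\le c\sqrt{\log k}$. Let $\mathcal P$ be the family of all $P_{A,V}$, where
$m\le d$ and $A$ is a balanced $\Delta$-separated mixture of spherical Gaussians on $\R^m$,
with possibly different variances.
\begin{enumerate}
\item[(a)] $\mathcal P$ contains an $(L^{3/2}/\Delta)$-hard family of clusterable mixtures
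with $\dtv(P,\gamma_d)\ge0.99$.
\item[(b)] $\mathcal P$ is $((\log k)^{3/2}/\Delta)$-easy.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:heat}
There is a constant $C_4\geq 1$ with the following property. Suppose $\Delta\ge1$,
$C_4\le m\le t\le m^2$ and
\[
C_4\,t/m\ \le\ k^{1/m}\ \le\ \sqrt m/(C_4\Delta).
\]
Then some balanced mixture $A_0$ on $\R^m$ satisfies the hypotheses of
Lemma~\ref{lem:lift}.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}(a)]
Let $m$ be the least positive integer with $k^{1/m}\le\sqrt m/(C_4\Delta)$. This inequality
holds at $\lceil4L\rceil$, where its left side is at most $(2+Q)^{1/4}$ and its right side
is at least $\sqrt{Q/\log(2+Q)}/C_4$. Thus $m\le\lceil4L\rceil\le\log k$. It follows that
$k^{1/m}\le\sqrt Q$, so $m\ge2L$.

Since $\Delta\ge1$, we have $m=\Omega(\log k/\log\log k)$, and hence
$k^{1/(m-1)}\le2k^{1/m}$. Minimality of $m$ now gives $k^{1/m}\ge\sqrt m/(3C_4\Delta)$.
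Take $t=\lfloor mk^{1/m}/C_4\rfloor$. As $m/\Delta^2$ is large, $m\le t\le m^{3/2}$ and
$t=\Theta(L^{3/2}/\Delta)$. Apply Proposition~\ref{prop:heat} and Lemma~\ref{lem:lift}.
\end{proof}

\subsection{A Compactly Supported Decomposition of the Gaussian}

Let $m$ be large. Put $\psi(b)=b(4m+(m+2)\log(1/b))$ for $0<b\le1$, and $\psi(0)=0$. This
function is concave, with $\psi'\ge m$ and $\psi(1)=4m$. Define the convex body
\[
\Theta=\{(y,b)\in\R^m\times[0,1]:\ \|y\|^2\le\psi(b)\}.
\]

\begin{lemma}\label{lem:mean}
There is a probability measure $\pi$ on $\Theta$ such that:
\begin{enumerate}
\item[(i)] $\int(\mathcal H_{(1-b)I}\,p)(y)\dd\pi(y,b)=\gamma_m(p)$ for every polynomial
$p$;
\item[(ii)] $\pi$ is at least $e^{-O(m)}$ times Lebesgue measure on $\Theta$;
\item[(iii)] the marginal of $y$ has Lebesgue density at most $1$;
\item[(iv)] $\pi(b<1)\to0$ as $m\to\infty$.
\end{enumerate}
\end{lemma}
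\begin{proof}
Let $\ell=e^{-2m}\phi_m(0)$ and $W(y,b)=b^{-m/2}\phi_m(y/\sqrt b)-\ell b$. Then
$\partial_bW=\frac12\nabla_y^2W-\ell$. On the sphere of radius $r(b)=\sqrt{\psi(b)}$, the
function $W$ vanishes and has outward normal derivative $-\ell r(b)$.

The polynomial $u(y,b)=(\mathcal H_{(1-b)I}\,p)(y)$ satisfies
$\partial_bu=-\frac12\nabla_y^2u$ and $u(0,0)=\gamma_m(p)$. Put
$F(b)=\int_{\|y\|\le r(b)}Wu\dd y$. By Green's identity,
\[
F'(b)=-\ell\int_{\|y\|\le r(b)}u\dd y-\frac{\ell r(b)}2\int_{\|y\|=r(b)}u\dd S .
\]
As $b\to0$ we have $\psi(b)/b\to\infty$, so $F(b)\to u(0,0)$. Integrating over $b$,
\[
u(0,0)=\int_{\|y\|\le2\sqrt m}(\phi_m(y)-\ell)\,u(y,1)\dd y+\ell\int_\Theta u\dd y\dd b
+\frac\ell2\int_0^1r(b)\int_{\|y\|=r(b)}u\dd S\dd b .
\]
Let $\pi$ be the sum of the three nonnegative measures on the right. Taking $p=1$ shows
that it has mass one. This gives (i) and (ii).

The $y$-marginals of the three measures have densities at most $\phi_m(0)$, $\ell$ and
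$\ell r/(2r')=\ell\psi/\psi'\le4\ell$, which gives (iii). The first measure lives on
$\{b=1\}$ and has mass at least $\gamma_m(\|y\|\le2\sqrt m)-e^{-2m}(4e)^{m/2}$, which
tends to $1$. This gives (iv).
\end{proof}

Let $K_n$ be the reproducing kernel in $L^2(\pi)$ of the polynomials of degree at most $n$
in $\theta=(y,b)$. Recall that $K_n(\theta,\theta)$ is the maximum of $f(\theta)^2/\pi(f^2)$
over such polynomials. We show that it is nearly constant on $\Theta$, including the
boundary.

\begin{lemma}\label{lem:kernel}
For $m\le n\le8m^2$ and $\theta\in\Theta$, we have
$e^{-O(m)}(n/m)^m\le K_n(\theta,\theta)\le e^{O(m)}(n/m)^m$.
\end{lemma}
\begin{proof}
Let $\kappa(m,n)$ be the same maximum at the center of a ball in $\R^m$ with its uniform
probability measure. Averaging over rotations reduces to $f(v)=g(\|v\|^2)$ on the unit
ball, with $\deg g\le N=\lfloor n/2\rfloor$. With $\alpha=m/2$, the M\"untz distance
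formula \cite[Section 4.2]{BE95} gives
\[
\frac1{\kappa(m,n)}=\min_{g(0)=1}\int_0^1g(s)^2\alpha s^{\alpha-1}\dd s
=\prod_{i=1}^N\Big(\frac i{i+\alpha}\Big)^2 .
\]
By Stirling's formula, $\kappa(m,n)$ is within a factor $e^{O(m)}$ of $(n/m)^m$ for all
$n\ge m$.

For the lower bound at $\theta=(y,b)$, take the extremal polynomial of the ball of radius
$4\sqrt m$ around $y$, and regard it as constant in $b$. This ball contains the support of
the $y$-marginal and has volume $e^{O(m)}$. So Lemma~\ref{lem:mean}(iii) gives
$K_n(\theta,\theta)\ge e^{-O(m)}\kappa(m,n)$.

For the upper bound, rotate $y$ so that $\theta$ lies in the planar section
$\Theta_2=\{(a,b):0\le b\le1,\ a^2\le\psi(b)\}$. This section is convex and has area at
least $1$. Every bivariate $g$ of degree at most $n$ satisfies
\begin{equation}\label{eq:markov}
\max_{\Theta_2}g^2\le64n^4\int_{\Theta_2}g^2 .
\end{equation}
Indeed, shrink $\Theta_2$ by the factor $1/(4n^2)$ towards a maximizer of $|g|$. By
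Markov's inequality for derivatives, applied along segments, $|g|$ is at least half its
maximum on the shrunken set.

Let $B=\{v\in\R^{m-1}:\|v\|^2\le m/2\}$, write $\sigma=\|v\|^2/m$, and define
\[
\Gamma(a,b,v)=\big((1-\sigma)a,\ v,\ (1-\sigma)b+\sigma\big).
\]
This maps $\Theta_2\times B$ into $\Theta$, because concavity gives
\[
(1-\sigma)^2a^2+\|v\|^2\le(1-\sigma)\psi(b)+\sigma\psi(1)\le\psi((1-\sigma)b+\sigma).
\]
The map is injective, has Jacobian $(1-\sigma)^2\ge1/4$ in absolute value, and fixes the
section $v=0$. If $\deg f\le n$, then $f\circ\Gamma$ has degree at most $n$ in $(a,b)$ and
at most $2n$ in $v$. By \eqref{eq:markov} and the definition of $\kappa$,
\[
f(\theta)^2\le\frac{64n^4\kappa(m-1,2n)}{\mathrm{vol}(B)}
\int_{\Theta_2\times B}(f\circ\Gamma)^2\le e^{O(m)}(n/m)^m\int_\Theta f^2 .
\]
Now apply Lemma~\ref{lem:mean}(ii).
\end{proof}

\subsection{Sampling Without Close Pairs: Proof of Proposition~\ref{prop:heat}}

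Put $D=(t/m)^m$. By Lemma~\ref{lem:kernel}, there is $M=e^{O(m)}$, $M\ge1$, such that
$D/M\le K_n(\theta,\theta)\le MD$ for all $\theta\in\Theta$ and $t\le n\le8t$. Say that
$(y,b)$ and $(y',b')$ \emph{conflict} if $\|y-y'\|<2\Delta$. By Lemma~\ref{lem:mean}(iii),
the points that conflict with a given one have $\pi$-measure at most
$\beta=(9\Delta/\sqrt m)^m$. Set
\[
\eps=\frac1{4000M^4},\qquad H=M^3D,\qquad u=3\log k .
\]
The hypotheses give $k\beta\le(9/C_4)^m$, $k\ge C_4^mD$ and $\log k\le e^m$. So for large
$C_4$ we have $t\le k$ and
\begin{equation}\label{eq:cond}
k\beta\le\eps,\qquad Hu\le\eps^2k .
\end{equation}

Draw $\theta_1,\dots,\theta_k$ in order, each from $\pi$ conditioned on not conflicting
with an earlier point. The set $E_j$ excluded at step $j$ has measure at most $\eps$. Let
$\hat\pi$ be the uniform distribution on the $k$ points. The next claim controls the bias
for functions whose maximum may be far larger than their mean.

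\begin{claim}\label{cl:conc}
For each measurable $g:\Theta\to[0,H]$, we have
$|\hat\pi(g)-\pi(g)|\le6\eps(\pi(g)+1)$ with probability at least $1-3k^{-3}$.
\end{claim}
\begin{proof}
Let $X_j\in[0,h]$ be an adapted sequence with sum $S$, and let $U$ be the sum of its
conditional means. For $0<\lambda\le1$ and either sign, the inequality $e^x\le1+x+x^2$ on
$[-1,1]$ shows that $\exp((\pm\lambda(S-U)-\lambda^2U)/h)$ has mean at most $1$. Hence
\begin{equation}\label{eq:chern}
\Pr[\pm(S-U)>\lambda U+hu/\lambda]\le k^{-3}.
\end{equation}

Let $\tilde g(\theta)$ be the $\pi$-integral of $g$ over the points that conflict with
$\theta$. Then $\tilde g\le\beta H$, and $\pi(\tilde g)\le\beta\pi(g)$ by symmetry of the
conflict relation. Each $\tilde g(\theta_j)$ has conditional mean at most $2\beta\pi(g)$.
By \eqref{eq:chern} with $\lambda=1$ and \eqref{eq:cond}, with probability at least
$1-k^{-3}$ every $j$ satisfies
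\[
\pi(g\mathbf 1_{E_j})\le\sum_{i\le k}\tilde g(\theta_i)\le4k\beta\pi(g)+\beta Hu
\le4\eps\pi(g)+\eps .
\]
On this event, the conditional mean of each $g(\theta_j)$ lies between
$(1-4\eps)\pi(g)-\eps$ and $(1+2\eps)\pi(g)$. Now apply \eqref{eq:chern} to $g(\theta_j)$
with $\lambda=\eps$ and both signs. It shows that $\hat\pi(g)$ is within $2\eps\pi(g)+\eps$
of the average conditional mean, except with probability $2k^{-3}$.
\end{proof}

We pass from one function to all polynomials using a kernel of de la Vall\'ee Poussin type.
For $n\in\{t,4t\}$ let
\[
J_n(\theta,\theta')=\frac{K_{2n}(\theta,\theta')K_n(\theta,\theta')}{K_n(\theta,\theta)} .
\]
This has degree at most $3n$ in $\theta'$. If $\deg f\le n$, then $K_{2n}$ reproduces
$K_n(\theta,\cdot)f$. Together with Cauchy--Schwarz, this gives
\begin{equation}\label{eq:J}
f(\theta)=\pi(J_n(\theta,\cdot)f),\qquad|J_n|\le H,\qquad
\pi(|J_n(\cdot,\theta')|)\le M^2\quad\text{for all }\theta'\in\Theta.
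\end{equation}

Let $e(\theta')=(\hat\pi-\pi)(J_{4t}(\cdot,\theta'))$, and call $\theta'$ \emph{bad} if
$|e(\theta')|>18\eps M^2$. By Claim~\ref{cl:conc}, applied to positive and negative parts,
each $\theta'$ is bad with probability at most $6k^{-3}$. So with probability at least
$1/2$, the bad set has $\pi$-measure at most $12k^{-3}$. The expected value of
$\hat\pi(b<1)$ is at most $2\pi(b<1)$, so $\hat\pi(b<1)\le8\pi(b<1)$ with probability at
least $3/4$. Fix an outcome with both properties.

Let $\deg f\le4t$. By \eqref{eq:J} we have $\hat\pi(f)-\pi(f)=\pi(ef)$, $|e|\le2H$ and
$|f|\le H\pi(|f|)$ on $\Theta$. Therefore, using \eqref{eq:cond},
\begin{equation}\label{eq:disc}
|\hat\pi(f)-\pi(f)|\le(18\eps M^2+24H^2k^{-3})\,\pi(|f|)\le\frac{\pi(|f|)}{200M^2}.
\end{equation}
Now let $\deg f\le t$. Applying \eqref{eq:disc} to $J_t(\theta,\cdot)f$ gives
\[
|f(\theta)|\le\hat\pi(|J_t(\theta,\cdot)f|)+\frac{\pi(|J_t(\theta,\cdot)f|)}{200M^2}.
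\]
Integrate over $\theta\sim\pi$ and use \eqref{eq:J} to get
$\pi(|f|)\le M^2\hat\pi(|f|)+\pi(|f|)/200$. Hence $\pi(|f|)\le2M^2\hat\pi(|f|)$, and
\eqref{eq:disc} becomes $|\hat\pi(f)-\pi(f)|\le0.01\hat\pi(|f|)$.

By Lemma~\ref{lem:dual}, there are $w_j\in[0.99/k,1.01/k]$ with
$\sum_jw_jf(\theta_j)=\pi(f)$ whenever $\deg f\le t$. Write $\theta_j=(y_j,b_j)$ and
$A_0=\sum_jw_j\cN(y_j,(1-b_j)I_m)$. If $\deg p\le t$, then $(\mathcal H_{(1-b)I}\,p)(y)$
has degree at most $t$ in $(y,b)$. So $A_0(p)=\gamma_m(p)$ by Lemma~\ref{lem:mean}(i). The
$y_j$ are at least $2\Delta$ apart and satisfy $\|y_j\|^2\le4m\le4t$. The components with
$b_j<1$ have total weight at most $8.08\,\pi(b<1)\le0.001$, by Lemma~\ref{lem:mean}(iv).
\qed

\subsection{Near-Optimality: Proof of Theorem~\ref{thm:balanced}(b)}

Let $A=\sum_jw_j\cN(\mu_j,(1-b_j)I_m)$ be balanced and $\Delta$-separated. Let $T$ be a
large constant multiple of $(\log k)^{3/2}/\Delta\ge\log k$. Every weight exceeds $1/d$, so
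nothing is deleted in Lemma~\ref{lem:test}. It suffices to show that one of the tame
polynomials below satisfies $|A(p)-\gamma_m(p)|>1/d$. Suppose that none does.

\medskip\noindent\textbf{Normalization.}
All but at most one of the means have norm at least $1/2$. Testing $\|x\|^2$ gives
$m\sum_jw_jb_j\ge1/5$, so $b^*=\max_jb_j\ge1/(5d)$. Replace each $(\mu_j,b_j)$ by
$(\mu_j/\sqrt{b^*},b_j/b^*)$. The separation does not decrease. A tame $p$ for the new
mixture corresponds to the tame polynomial $\mathcal H_{-(1-b^*)I}[p(\cdot/\sqrt{b^*})]$
for the old one, with the same discrepancy. So we may assume that some component is a point
mass.

\medskip\noindent\textbf{The radius and the dimension.}
Let $q=2\lceil\log k\rceil$, so that $w_j^{-1/q}=O(1)$. Rotate so that a mean of largest
norm is $\mu_1=Re_1$. Testing $x_1^q$ gives $w_1R^q\le q^{q/2}+1$, so
$R=O(\sqrt{\log k})$. Next test $(\|x\|^2-m)^q$, whose Gaussian mean is
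$O(\sqrt{mq}+q)^q$. The point mass forces $m\le R^2+O(\sqrt{mq}+q)$, so $m=O(\log k)$.
Comparing volumes gives $k\le(1+2R)^m$, so $m\ge3$.

\medskip\noindent\textbf{Isolating the outermost mean.}
Put $\eta=\Delta/(4R)\le1/2$, $z=(1+\eta)e_1$ and $N=m+\lceil3\log k\rceil$. Let $Z_l$ be
the homogeneous harmonic polynomial of degree $l$ that is symmetric about the first axis
and has $Z_l(e_1)=1$. It satisfies $|Z_l(x)|\le\|x\|^l$. With $n=N-m+2$, the Kelvin
transform
\[
h(x)=\eta^N\,\frac{Z_n(z-x)}{\|z-x\|^{2n+m-2}}
\]
is harmonic away from $z$. It has $h(e_1)=1$ and $|h(x)|\le(\eta/\|z-x\|)^N$. The origin
and the points $\mu_j/R$ with $j\ne1$ are at distance at least $3\eta$ from $z$, so
$|h|\le k^{-3}$ at these points.

By axial symmetry, $h=\sum_la_lZ_l$ on the closed unit ball, where
$\sum_la_ls^l=(\eta/(1+\eta-s))^N$. The $a_l$ are nonnegative and sum to $1$. Evaluating at
$s=1+\eta/2$ gives
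\[
\sum_{l>T}a_l\le2^N(1+\eta/2)^{-T}\le k^{-3},
\]
because $N/\eta=O((\log k)^{3/2}/\Delta)$. The polynomial $p(x)=\sum_{l\le T}a_lZ_l(x/R)$
is tame. It is also harmonic, so its mean under a spherical Gaussian equals its value at
the center. Therefore
\[
A(p)-\gamma_m(p)=\sum_jw_jp(\mu_j)-p(0)\ge0.99/k-O(k^{-3})>1/d,
\]
a contradiction. \qed

\appendix
\section{Omitted Proofs from the Preliminaries}\label{app}

We use the standard hidden-subspace bound.

\begin{fact}[{\cite[proof of Theorem 3.1]{DKPZ23}}]\label{fact:sq}
Let $m<d^{1/10}$, and let $A$ match the first $t$ moments of $\gamma_m$. An SQ algorithm
that distinguishes $\gamma_d$ from every $P_{A,V}$ makes $2^{d^{\Omega(1)}}d^{-O(t)}$
queries or a query to $\VSTAT(\Omega(d)^{(t+1)/10}/\chi^2(A,\gamma_m))$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The mixture $A$ is the law of $\sqrt{1-\delta}X+\sqrt\delta Z$ for independent $X\sim A_0$
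and $Z\sim\gamma_m$, so it also matches $t$ moments. Its means are at least $\Delta$ apart
and its variances lie in $[\delta,1]$. Each component $\cN(\mu,sI)$ satisfies
\[
1+\chi^2(\cN(\mu,sI),\gamma_m)=(s(2-s))^{-m/2}e^{\|\mu\|^2/(2-s)}
\le\delta^{-m/2}e^{O(t)}\le k^{O(t)} .
\]
By convexity the same bound holds for $A$. Since $d\ge k^C$ and $m\le t\le k$,
Fact~\ref{fact:sq} shows that the family is $t$-hard.

The balls of radius $k^{-3}$ around the means of $A$ are disjoint, and their union has
$\gamma_m$-measure at most $k^{-2}$. A component with $b_j=1$ has variance $\delta$, so it
leaves its ball with probability at most $m\delta k^6\le k^{-3}$. By (iii), a sample lies in
the ball of its own component with probability at least $0.998$. This proves clusterability
and the total variation bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\tau=d^{-C'T}$ for a large constant $C'$. Estimate to accuracy $\tau$ the expectations
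of $\mathbf 1\{\|x\|>d\}$ and of $(3d)^{-T}x^\alpha\mathbf 1\{\|x\|\le3d\}$ for all
$|\alpha|\le T$. Report $\gamma_d$ if and only if every estimate is within $\tau$ of its
Gaussian value. This uses $d^{O(T)}$ queries to $\VSTAT(d^{O(T)})$ and is correct on
$\gamma_d$.

Suppose the test reports $\gamma_d$ on some $P\in\mathcal P$. Since
$\gamma_d(\|x\|>d)\le e^{-d^2/4}$, we get $P(\|x\|>d)\le3\tau$. So the components whose
means have norm above $2d$ weigh at most $6\tau\le1/d$ in total. Delete them to obtain $P'$
with $\dtv(P,P')\le6\tau$. Under $P'$ and under $\gamma_d$, Cauchy--Schwarz shows that
truncation at radius $3d$ changes each moment of degree at most $T$ by at most
$(3d)^Te^{-d^2/8}\le(3d)^T\tau$. Hence these moments of $P'$ and $\gamma_d$ agree up to
$O((3d)^T\tau)$. For large $C'$, this contradicts the existence of a witness for $P'$.
\end{proof}

\end{document}
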